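# The Price of One Gradient per Sample: Tight Bounds for Nonconvex Finite-Sum and Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal methods for nonconvex finite sums, such as PAGE, evaluate each sampled component at two points. SGD and SAGA evaluate it once: they name a point and receive the gradient of a uniformly random component. We determine the complexity of this *single-query* model up to absolute constants. For $n$ components it is $\Theta(n\log n+\frac{\sqrt{n\log n}}{\epsilon^2})$, so no single-query method attains the rate $\frac{\sqrt n}{\epsilon^2}$ of PAGE. If the variance is at most $\sigma^2$ and $b:=\frac{\sigma^2}{\epsilon^2}\in[1,n]$, the complexity is $\Theta(b+\frac{\sqrt{n\log(1+b^2/n)}}{\epsilon^2})$. In particular, SGD is optimal once $n\gtrsim\sigma^4/\epsilon^4$. Our main results are the lower bounds, which hold for all randomized algorithms, with unlimited memory and arbitrary output. We match them with a single-loop estimator that uses chance repetitions of the sampled index.

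## 1 Introduction

PAGE (Li et al., 2021a) showed that a one-line change to SGD is enough to reach the optimal rate in smooth nonconvex optimization. That change needs something SGD does not: the gradient of the same sampled function at two points. We ask exactly how much this second evaluation is worth.

### 1.1 The problem

We study

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $n\ge2$ and the $f_i$ are smooth but need not be convex. In the *finite-sum* setting, the variance of the component gradients is unrestricted. In the *online* setting it is at most $\sigma^2$, and $n\ge\sigma^2/\epsilon^2$ may be arbitrarily large. The goal is an *$\epsilon$-approximate solution*, a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

**Definition 1 (Single-query algorithm).** In each round, the algorithm picks a point $x$ using its own randomness and all earlier replies. An index $i$ is then drawn uniformly from $[n]$, independently of the past, and the reply is $(i,f_i(x),\nabla f_i(x))$. The algorithm may output any point.

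### 1.2 Gradient complexity

Gradient complexity is the expected number of component gradients used, in the worst case over instances and dimensions.

Among single-query methods, SGD needs $O(\sigma^2/\epsilon^4)$ gradients (Ghadimi & Lan, 2013). SAGA (Defazio et al., 2014) needs $O(n^{2/3}/\epsilon^2)$ after filling its table (Reddi et al., 2016).

The faster methods use differences $\nabla f_i(x)-\nabla f_i(x')$, as in SARAH (Nguyen et al., 2017). They include SPIDER (Fang et al., 2018), SNVRG (Zhou et al., 2018) and PAGE, and the best rate is $O(n+\sqrt n/\epsilon^2)$. ZeroSARAH (Li et al., 2021b) attains it with random indices and only one full gradient.

When the algorithm may choose indices, this rate is optimal. Fang et al. (2018), Zhou & Gu (2019) and Li et al. (2021a) proved lower bounds under average smoothness. Peng et al. (2026) proved the matching bound for individually smooth components and all randomized algorithms.

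For general stochastic oracles, Arjevani et al. (2023) proved an $\Omega(\epsilon^{-3})$ bound under average smoothness and asked whether one query per sample can attain it. Arjevani et al. (2020) studied a different restriction for convex sums, in which the index is hidden.

## 2 Our Contributions

The results above leave the single-query complexity of (1) between $\sqrt n/\epsilon^2$ and $n^{2/3}/\epsilon^2$. We show that neither is the answer.

**Table 1.** Gradient complexity, with $L$ and $\Delta_0$ treated as constants and $b=\sigma^2/\epsilon^2\in[1,n]$.

| Setting | Evaluations per sample | Method or bound | Complexity |
|---|---|---|---|
| Finite-sum | 2 | SPIDER, PAGE, ZeroSARAH | $O(n+\sqrt n/\epsilon^2)$ |
| Finite-sum | any | Peng et al. (2026) | $\Omega(n+\sqrt n/\epsilon^2)$ |
| Finite-sum | 1 | SAGA | $O(n\log n+n^{2/3}/\epsilon^2)$ |
| Finite-sum | 1 | **This paper** | $\Theta(n\log n+\sqrt{n\log n}/\epsilon^2)$ |
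| Online | 2 | SPIDER, PAGE | $O(b+\sqrt b/\epsilon^2)$ |
| Online | 1 | SGD | $O(b/\epsilon^2)$ |
| Online | 1 | **This paper** | $\Theta(b+\sqrt{n\log(1+b^2/n)}/\epsilon^2)$ |

- **The second evaluation is necessary.** Without it, every algorithm loses a factor $\sqrt{\log n}$ in the leading term, even when each $f_i$ is smooth (Theorem 2). ZeroSARAH shows that random indices alone do not cause this loss.
- **The loss is polynomial in the online setting.** Theorem 4 gives the exact dependence on $n$ and $\sigma$. When $n\ge b^2$, the finite-sum structure gives no improvement over SGD, whose leading term exceeds that of PAGE by a factor $\sqrt b$. For our oracle, this range answers the question of Arjevani et al. (2023) negatively.
- **Both bounds are attained** up to absolute constants (Corollaries 1 and 2).

### 2.1 The collision estimator

A single-query method obtains a gradient difference only when an index happens to recur. Algorithm 1 combines these differences over $J$ time scales.

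For $q<1$, the routine $\mathrm{Draw}(x,q)$ makes a Poisson number of queries at $x$, with mean $-n\log(1-q)$, and returns the set of indices seen. Each index belongs to this set independently with probability $q$. The expected cost is at most $2nq$ if $q\le1/2$. The routine $\mathrm{Draw}(x,1)$ queries until all indices appear, at expected cost at most $n(1+\log n)$.

> **Algorithm 1 (Collision estimator).**
> **Input:** $x^0$, stepsize $\eta$, integer $J\ge1$, probability $q\le2^{-J}$, minibatch size $b'$.
> Put $p_j=2^{-j}$, $\lambda_j=\frac{1-p_j}{1-q}$, $q_0=2^Jq$, and $q_s=q$ for $s\ge1$.
>
> **Initialize.** Let $I'_0=\mathrm{Draw}(x^0,q_0)$ and $t_i=0$ for all $i$. In finite-sum mode, $q_0=1$ and $g^0=\nabla f(x^0)$. In online mode, $g^0$ averages $2^Jb'$ further gradients at $x^0$. Set $h_J^0=g^0$ and $h_j^0=0$ for $j<J$.
>
> **For** $t=1,2,\dots$:
> 1. $x^t=x^{t-1}-\eta g^{t-1}$.
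> 2. Let $I_t,I'_t$ be independent calls of $\mathrm{Draw}(x^t,q)$. Let $I''_t$ list the indices of $b'$ further queries at $x^t$.
> 3. $w^t=\frac1n\sum_iy_i+\frac1{b'}\sum_{i\in I''_t}(\nabla f_i(x^t)-y_i)$, where $y_i=\nabla f_i(x^{t_i})$ in finite-sum mode and $y_i=0$ in online mode.
> 4. $\hat u_j^t=\frac1{nq}\sum_{i\in I_t}\sum_{s=t_i}^{t-1}c_{j,s}\,\iota_{i,s}\,(\nabla f_i(x^t)-\nabla f_i(x^s))$ for $0\le j<J$.
> 5. $h_j^t=(1-p_j)h_j^{t-1}+p_j(\hat u_{j-1}^t+\mathbf 1_{\{j=J\}}w^t)$ for $1\le j\le J$.
> 6. $g^t=\sum_jh_j^t$. Set $t_i=t$ for $i\in I_t$.
>
> **Output:** $\hat x$ uniform in $\{x^0,\dots,x^{T-1}\}$.

In Line 4, $c_{j,s}=(1-\lambda_j)\lambda_j^{t-s-1}$ for $s>t_i$, and $c_{j,t_i}=\lambda_j^{t-t_i-1}$, with $0^0=1$. These weights sum to one. We put $\iota_{i,s}=1$ if $s=t_i\ge1$, and $\iota_{i,s}=\mathbf 1_{\{i\in I'_s\}}/q_s$ otherwise. Thus only observed gradients are used. A gradient from $I'_s$ does not affect the iterates until its index recurs, which keeps the estimates $\hat u_j^t$ conditionally unbiased.

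Nested time scales appear in SNVRG, and averaging a SAGA estimate into a recursion appears in ZeroSARAH. Estimating a moving mean from units that happen to be observed twice is the idea behind repeat-sales price indices (Bailey et al., 1963).

## 3 Notation and Assumptions

Norms are Euclidean, $f^*=\inf f$, and $\Delta_0$ is an upper bound on $f(x^0)-f^*$. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to absolute constants.

**Assumption 1 (Bounded variance).** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 2 (Average smoothness).** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.

With the constant $C_0\ge1$ of Lemma 2, we always use the stepsize

$$\eta=\frac1{L\big(1+\sqrt{C_0J/(nq^2)}\big)}.\tag{2}$$

## 4 General Convergence Results

### 4.1 Nonconvex finite-sum problems

**Theorem 1 (Finite-sum upper bound).** Under Assumption 2, Algorithm 1 in finite-sum mode, with $q=2^{-J}$ and $b'=\lceil nq\rceil$, finds an $\epsilon$-approximate solution in $T=\lceil2\Delta_0/(\eta\epsilon^2)\rceil$ iterations.

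**Corollary 1 (Optimal finite-sum result).** For $J=\max\{1,\lfloor\frac12\log_2(n/\log_2n)\rfloor\}$,

$$\#\mathrm{grad}=O\Big(n\log n+\frac{\sqrt{n\log n}\,L\Delta_0}{\epsilon^2}\Big).$$

Our first main result is that neither logarithm can be removed.

**Theorem 2 (Lower bound).** Let $\epsilon^2\le cL\Delta_0$. Suppose a single-query algorithm finds an $\epsilon$-approximate solution whenever each $f_i$ is $L$-smooth and $f(x^0)-f^*\le\Delta_0$. Then its gradient complexity is

$$\Omega\Big(n\log n+\frac{\sqrt{n\log n}\,L\Delta_0}{\epsilon^2}\Big).$$

### 4.2 Nonconvex online problems

Assume $\sigma\ge\epsilon$, and put

$$b:=\min\{\sigma^2/\epsilon^2,\,n\},\qquad \nu:=\sqrt{n\log(1+b^2/n)}.$$

**Theorem 3 (Online upper bound).** Under Assumptions 1 and 2, Algorithm 1 in online mode, with $2^Jb'\ge4C_0\sigma^2/\epsilon^2$, finds an $\epsilon$-approximate solution in $T=\lceil4\Delta_0/(\eta\epsilon^2)\rceil+2^J$ iterations.

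**Corollary 2 (Optimal online result).** If $\sigma^2/\epsilon^2\le n$, a single-query algorithm achieves $\#\mathrm{grad}=O(b+\nu L\Delta_0/\epsilon^2)$.

**Theorem 4 (Lower bound).** Let $\epsilon^2\le cL\Delta_0$. Suppose a single-query algorithm finds an $\epsilon$-approximate solution whenever Assumptions 1 and 2 hold and $f(x^0)-f^*\le\Delta_0$. Then its gradient complexity is

$$\Omega\Big(b+\frac{\sqrt{n\log(1+b^2/n)}\;L\Delta_0}{\epsilon^2}\Big).$$

If $n<\sigma^2/\epsilon^2<\infty$, Theorem 4 and Corollary 1 still agree in the term proportional to $L\Delta_0$. They place the additive start-up cost between $n$ and $n\log n$.

## 5 Why the Logarithm Is Necessary

This section is an informal guide to Appendices B–D. Take $L=\epsilon=1$.

**Tracking is expensive.** Suppose a method makes $N$ queries per unit length along a line. At distance about $r$ from a given point, it sees about $N^2r^2/n$ repeated indices. Each gives a gradient difference with variance $r^2$. Every dyadic scale therefore adds error $n/N^2$. Tracking a signal that varies on $J$ scales requires $N\gtrsim\sqrt{nJ}$.

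**Tracking must be forced.** An optimizer need not track anything. We use a chain of hidden keys, in the spirit of Carmon et al. (2020) and the gated blocks of Peng et al. (2026). A link opens only if the query contains an accurate guess of the signal.

**The test must not reveal the answer.** The gradient of a smooth accuracy test points toward the signal. This would let the method reset its error cheaply and avoid the logarithm. We add to the test a random *mask* whose values are small but whose gradient is comparatively large and oscillates rapidly. Averaging out the mask requires repeated indices at many different locations, and spreading queries over many locations makes such repetitions rare.

## 6 Conclusion

One gradient per random sample costs exactly a factor $\Theta(\sqrt{\log n})$ in the leading term for finite sums. In the online setting, it replaces the factor $\sqrt b$ of PAGE by $\sqrt{n\log(1+b^2/n)}$. Our hard instances have very large dimension, and we have not optimized the constants. We leave the corresponding lower bound under the Polyak–Łojasiewicz condition open.

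## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
- Arjevani, Y., Daniely, A., Jegelka, S., Lin, H. (2020). On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.
- Bailey, M., Muth, R., Nourse, H. (1963). A regression method for real estate price index construction. *JASA* 58.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Defazio, A., Bach, F., Lacoste-Julien, S. (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*.
- Fang, C., Li, C. J., Lin, Z., Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
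- Ghadimi, S., Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23.
- Li, Z., Bao, H., Zhang, X., Richtárik, P. (2021a). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
- Li, Z., Hanzely, S., Richtárik, P. (2021b). ZeroSARAH: Efficient nonconvex finite-sum optimization with zero full gradient computation. arXiv:2103.01447.
- Lyons, R., Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.
- Nguyen, L., Liu, J., Scheinberg, K., Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Peng, Y., Tang, Z., Jia, W. (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Reddi, S., Sra, S., Póczos, B., Smola, A. (2016). Fast incremental method for smooth nonconvex optimization. *CDC*.
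- Zhou, D., Gu, Q. (2019). Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.
- Zhou, D., Xu, P., Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## A Missing Proofs for the Upper Bounds

**Lemma 1 (Li et al., 2021a, Lemmas 1 and 2).** Under Assumption 2, if $x^{t+1}=x^t-\eta g^t$, then

$$f(x^{t+1})\le f(x^t)-\tfrac\eta2\|\nabla f(x^t)\|^2-\big(\tfrac1{2\eta}-\tfrac L2\big)\|x^{t+1}-x^t\|^2+\tfrac\eta2\|g^t-\nabla f(x^t)\|^2 .$$

**Lemma 2.** Let $D=\sum_{t=1}^{T-1}\mathbb E\|x^t-x^{t-1}\|^2$. In the setting of Theorem 1 or Theorem 3,

$$\sum_{t=0}^{T-1}\mathbb E\|g^t-\nabla f(x^t)\|^2\le\frac{C_0JL^2}{nq^2}D+\mathbf 1_{\rm online}\frac{C_0\sigma^2(T+2^J)}{2^Jb'}.$$

*Proof.* At iteration $t$, let $t_i$ denote its value before Line 6. Let $\mathbb E_t$ condition on $g^0$, on $I_s,I''_s$ for $s<t$, and on the indicators $\mathbf 1_{\{i\in I'_s\}}$ with $s<t_i$. These determine $x^0,\dots,x^t$. The $t_i$ depend only on the sets $I_s$, so the remaining indicators keep their independent Bernoulli laws.

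*Error recursion.* Put $\delta_i^t=\nabla f_i(x^t)-\nabla f_i(x^{t-1})$. For $0\le j<J$, define

$$u_{j,i}^t=\sum_{s=t_i}^{t-1}c_{j,s}\big(\nabla f_i(x^t)-\nabla f_i(x^s)\big)=\sum_{s=t_i+1}^t\lambda_j^{t-s}\delta_i^s,\qquad r_{j,i}^t=\lambda_j\mathbf 1_{\{i\notin I_t\}}u_{j,i}^t,$$

with $r_{j,i}^0=0$. Dropping the subscript $i$ means averaging over $i$. Then

$$\mathbb E_t\hat u_j^t=u_j^t,\qquad u_j^t=r_j^{t-1}+\delta^t,\qquad r_j^t=(1-p_j)u_j^t+\xi_j^t,\qquad \mathbb E_t\xi_j^t=0.$$

Set $\xi_J^t=0$. Let $H_j^t=r_j^t-r_{j-1}^t$ for $1\le j<J$, and $H_J^t=\nabla f(x^t)-r_{J-1}^t$. Since $r_0^t=0$, we have $\sum_jH_j^t=\nabla f(x^t)$. Substituting the identities above and using $p_{j-1}=2p_j$ gives

$$H_j^t=(1-p_j)H_j^{t-1}+p_j\big(u_{j-1}^t+\mathbf 1_{\{j=J\}}\nabla f(x^t)\big)+\xi_j^t-\xi_{j-1}^t .$$

Hence $g^t-\nabla f(x^t)=\sum_{s\le t}\sum_j(1-p_j)^{t-s}z_j^s$, where $z_j^0=\mathbf 1_{\{j=J\}}(g^0-\nabla f(x^0))$ and

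$$z_j^t=p_j(\hat u_{j-1}^t-u_{j-1}^t)+\xi_{j-1}^t-\xi_j^t+\mathbf 1_{\{j=J\}}p_J(w^t-\nabla f(x^t))$$

are martingale differences. For any vectors $z_j$,

$$\sum_{k\ge0}\Big\|\sum_j(1-p_j)^kz_j\Big\|^2\le\sum_{j,j'}2^{-|j-j'|/2}\frac{\|z_j\|\,\|z_{j'}\|}{\sqrt{p_jp_{j'}}}\le6\sum_j\frac{\|z_j\|^2}{p_j}.$$

The left side of the lemma is therefore at most $6\sum_{t<T}\sum_j\mathbb E\|z_j^t\|^2/p_j$.

*Collision terms.* Let

$$V_j^t=\frac1n\sum_i\sum_sc_{j,s}\|\nabla f_i(x^t)-\nabla f_i(x^s)\|^2.$$

For $j<J$ we have $q\le p_j/2\le1-\lambda_j\le p_j$, and so $c_{j,s}\operatorname{Var}(\iota_{i,s})\le p_j/q$. Independence and Jensen's inequality give

$$\mathbb E_t\|\hat u_j^t-u_j^t\|^2\le\frac{1+p_j/q}{nq}V_j^t\le\frac{2p_j}{nq^2}V_j^t,\qquad \mathbb E_t\|\xi_j^t\|^2\le\frac qnV_j^t\le\frac{p_j^3}{nq^2}V_j^t .$$

Under the weights $c_{j,s}$, the lag $t-s$ is distributed as $\min\{Y,t-t_i\}$, where $\Pr(Y>k)=\lambda_j^k$. By Cauchy–Schwarz and Assumption 2,

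$$V_j^t\le L^2\sum_{k<t}\mathbb E[Y\mathbf 1_{\{Y>k\}}]\,\|x^{t-k}-x^{t-k-1}\|^2 .$$

Thus $\sum_t\mathbb EV_j^t\le L^2D\,\mathbb EY^2\le8L^2D/p_j^2$. Each level contributes $O(L^2D/(nq^2))$.

*Base terms.* In online mode, $w^t$ contributes $O(p_JT\sigma^2/b')$ and $g^0$ contributes $O(\sigma^2/b')$.

In finite-sum mode, $p_J=q$ and $\mathbb E_t\|w^t-\nabla f(x^t)\|^2\le U^t/(nq)$, where $U^t=\frac1n\sum_i\|\nabla f_i(x^t)-y_i\|^2$. Young's inequality gives

$$\mathbb EU^t\le(1+\tfrac q2)(1-q)\,\mathbb EU^{t-1}+\tfrac3qL^2\,\mathbb E\|x^t-x^{t-1}\|^2,\qquad U^0=0.$$

Hence $\sum_t\mathbb EU^t\le6L^2D/q^2$, and this contribution is also $O(L^2D/(nq^2))$. ∎

**Proof of Theorems 1 and 3.** Sum Lemma 1 over $t$ and apply Lemma 2. By (2), the coefficient of $D$ is nonpositive. Therefore

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta_0}{\eta T}+\mathbf 1_{\rm online}\frac{C_0\sigma^2}{2^Jb'}\Big(1+\frac{2^J}T\Big)\le\epsilon^2.\qquad∎$$

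**Proof of Corollary 1.** Here $nq=\Theta(\sqrt{n\log n})$ and $\eta=\Theta(1/L)$. Initialization costs $O(n\log n)$ and each iteration costs $O(nq)$. ∎

**Proof of Corollary 2.** If $b\le4\nu$, use minibatch SGD, which costs $O(b+bL\Delta_0/\epsilon^2)$ (Li et al., 2021a, Corollary 3). Otherwise take

$$q=\nu/n,\qquad J=\lfloor\log_2(b/\nu)\rfloor-1,\qquad b'=\lceil16C_0\nu\rceil .$$

Then $b/4\le2^J\nu\le b/2$, so $q_0\le1/2$ and Theorem 3 applies. The inequality $x/\log(1+x)\le1+x$ gives $J\le\log(1+b^2/n)=nq^2$, so $\eta=\Theta(1/L)$. The cost is $O(2^J\nu+T\nu)=O(b+\nu L\Delta_0/\epsilon^2)$. ∎

## B The Hard Instance

Notation in Appendices B–D is independent of Appendix A. We take $x^0=0$ and first prove a normalized statement.

**Proposition 1.** There are absolute constants $\delta\in(0,1)$, $J_0$ and $C_*$ with the following property. Let $J,K$ be integers, put $\theta=2^J$, and suppose

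$$J\ge J_0,\qquad n\ge\theta^{320},\qquad1\le N\le\sqrt{nJ},\qquad K\ge\theta^{15}.$$

Then there is a distribution over instances of (1) such that:

1. every instance is average $C_*$-smooth, has variance at most $C_*N\theta^{60}$, and satisfies $f(0)-f^*\le C_*K$;
2. if $\theta\ge\log n$, every $f_i$ is $C_*$-smooth;
3. every single-query algorithm making at most $Q=\lfloor NK/14\rfloor$ queries has $\|\nabla f(\hat x)\|>\delta/4$ with probability at least $1/2$.

Constants $C$ do not depend on $\delta$, while constants $C_\delta$ may. We choose $\delta$ small, then $J_0$ large, and finally a dimension $m$ large in terms of all other parameters. The notation $o(1)$ refers to $m\to\infty$.

### B.1 Construction

Put

$$A=\theta^9,\quad W=\theta^{15},\quad\Lambda=\theta^{19},\quad\ell=5\theta W,\quad\tau_1=N^{1/4}W^2,\quad\tau_2=N^{1/2}W^2 .$$

Then $\ell\le W^2\le\tau_1\le\tau_2\le\sqrt n/\theta^2$.

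Give $\mathbb R^m$ the inner product $\langle a,a'\rangle=\frac1m\sum_ka_ka'_k$, which is Euclidean up to rescaling. The variable is $x=(s,y,z_1,\dots,z_K)$, with $s\in\mathbb R$ and $y,z_t\in\mathbb R^m$. Write $\bar y=y/W$.

Fix a smooth nonincreasing function $\omega$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define the cutoffs

$$\alpha=\omega(\|y\|/W^2),\qquad\omega_1=\omega(\|y\|/(2\tau_1)),\qquad\omega_2=\omega(\|y\|/(2\tau_2)).$$

Note that $\omega_1=\omega_2=1$ wherever $\alpha\ne0$.

**Splines.** Let $B\ge0$ be the centered cubic B-spline. It is $C^2$, is supported on $[-2,2]$, and satisfies $\sum_rB(x-r)=1$ and $\sum_rrB(x-r)=x$. A *spline at scale $h$* is a function $\sum_{|r|\le K+7}g_rB(s/h-r)$. We will use the following fact, valid for $t\in[K]$, $h\ge1$ and $0\le c\le5$.

**(S)** Take $g_r=a+a'rh$ when $|r-t/h|<c+2$, and $g_r=0$ otherwise. The resulting spline equals $a+a's$ for $|s-t|\le ch$ and vanishes for $|s-t|\ge(c+4)h$.

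**Random ingredients.** The splines below are $\mathbb R^m$-valued. The scalar entries of the $g$'s are called *coefficients*.

- The *signal* is $v(s)=J^{-1/2}\sum_{j=1}^Jv^{(j)}(s)$, where $v^{(j)}$ is a spline at scale $2^jW$.
- For $t\in[K]$ and $k\in[m]$, the *mask* is the 1-periodic function $\zeta_{t,k}(w)=A\sum_{r\in\mathbb Z}g_{t,k,\,r\bmod\Lambda}B(\Lambda w-r)$. Let $Z_{t,k}(w)=\int_0^w\zeta_{t,k}$.
- Component $i$ has a *noise* spline $G^{i,0}$ at scale $\tau_2$, and noise splines $G^{i,1},\dots,G^{i,4}$ at scale $\tau_1$.
- The *keys* $u_1,\dots,u_K$ are independent uniform unit vectors in $\mathbb R^m$.

The coefficients are independent standard Gaussians, conditioned on two families of constraints.

**(T1)** Every mask coefficient has absolute value at most $\theta$.

**(T2)** Fix $a\in\{3,4\}$, a knot $r$ and a coordinate $k$, and let $g^i$ be the corresponding coefficient of $G^{i,a}$. We require $\max_i|g^i|\le\theta$ if $\theta\ge\log n$, and $\frac1n\sum_i(g^i)^2\le\theta^2$ otherwise.

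Call this law $\mathbb P$. The $m$ coordinates are i.i.d. By sign symmetry, the coefficients are centered and uncorrelated, and their variances are at most one.

**The functions.** For $t\in[K]$, define the score and the test

$$S_t=\|\bar y\|^2-2\langle v(t),\bar y\rangle+\mathbb E\|v(t)\|^2+\frac2m\sum_kZ_{t,k}(\bar y_k),\qquad R_t=\alpha\,\omega(S_t/\delta^2).$$

Also define

$$\Gamma_t=\omega(16\|z_t-u_t\|),\quad\Psi_t=\omega(8\|z_t-u_t\|),\quad\Phi_t=e^{-\|z_t-u_t\|^2},\quad\beta_t=\omega(|s-t|),$$

and set $\Gamma_0=\Psi_0=\Phi_0=1$. Let $\vartheta_t(s)=(1-|s-t|)_+$ for $t\ge1$, let $\vartheta_0(s)=\min\{1,(1-s)_+\}$, and let $\Theta_t(s)=\int_0^s\vartheta_t$.

With a large absolute constant $M$, set $f_i=F+h_i$, where

$$\begin{aligned}F={}&M\Big(\frac s2-\sum_{t=0}^K\Theta_t(s)\Gamma_t\Big)-\sum_{t=1}^K\beta_tR_t\,(\Psi_{t-1}\Phi_t+\Psi_t\Phi_{t-1})\\&+\frac12\sum_{t=1}^K(\|z_t\|-1)_+^2+\frac{\|y\|^2}{2W}-\alpha\langle v(s),y\rangle,\\ h_i={}&\omega_2\tau_2\langle G^{i,0}(s),y\rangle+\omega_1H_i,\\ H_i={}&\langle\tau_1G^{i,1}(s)+\alpha W^2G^{i,2}(s),y\rangle+\frac{W^2}{2\pi\theta}\big(\langle G^{i,3}(s),\sin2\pi\bar y\rangle-\langle G^{i,4}(s),\cos2\pi\bar y\rangle\big).\end{aligned}$$

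Sine and cosine act coordinatewise. We call the term containing $\beta_tR_t$ *link $t$*. A query *passes test $t$* if $\beta_tR_t>0$ there.

### B.2 Regularity

**Lemma 3.** On an event $\mathcal T$ of probability $1-o(1)$, items 1 and 2 of Proposition 1 hold, together with the following.

- (a) $\|v\|\le C$, $\|v'\|\le C/W$, and $\|\nabla f-\nabla F\|\le1/\theta$ everywhere.
- (b) $R_t=1$ if $\|\bar y-v(t)\|\le\delta/2$, and $R_t=0$ if $\|\bar y-v(t)\|\ge2\delta$. Moreover, $\|\nabla R_t\|\le1/\theta$.

*Proof.* Let $Z^*_{t,k}=\max_{[0,1]}|Z_{t,k}|$. For $w\in[0,1]$,

$$Z_{t,k}(w)=\frac A\Lambda\int B(x)\sum_{-x\le r\le\Lambda w-x}g_{t,k,\,r\bmod\Lambda}\;dx .$$

Doob's inequality for partial sums gives $\mathbb E(Z^*_{t,k})^2\le CA^2/\Lambda=C/\theta$.

By the law of large numbers, the following hold with probability $1-o(1)$, and they define $\mathcal T$:

- the Gram matrix of all spline vectors $g_r$ has norm at most $2$;
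- $\big|\|v(t)\|^2-\mathbb E\|v(t)\|^2\big|\le1/\theta$ for all $t\in[K]$;
- $\frac1m\sum_k(Z^*_{t,k})^2\le C/\theta$ for all $t\in[K]$.

*(a)* The Gram bound gives the claims on $v$ and $v'$, and also $\|v''\|\le C/W^2$. An average of $n$ distinct spline vectors has norm at most $\sqrt{2/n}$. Hence $\bar h=\frac1n\sum_ih_i$ satisfies $\|\nabla\bar h\|\le C\tau_2/\sqrt n\le1/\theta$ and $|\bar h|\le\|y\|+1$.

*(b)* Periodicity of the mask gives $|Z_{t,k}(w)|\le(2+|w|)Z^*_{t,k}$. By Cauchy–Schwarz,

$$\big|S_t-\|\bar y-v(t)\|^2\big|\le C\theta^{-1/2}(1+\|\bar y-v(t)\|).$$

This proves the two claims on the value of $R_t$. By (T1), $|\zeta_{t,k}|\le A\theta$ and $|\zeta'_{t,k}|\le CA\theta\Lambda$. On the support of $R_t$ we have $\alpha=1$, so

$$\|\nabla R_t\|\le C_\delta A\theta/W\le1/\theta,\qquad\|\nabla^2R_t\|\le C_\delta(1+A\theta\Lambda/W^2)\le C_\delta .$$

*Smoothness of $F$.* At any point, at most two $\vartheta_t$ and four $\beta_t$ are nonzero. The remaining dependence on the $z_t$ is block separable, with bounded curvature in each block. The last term of $F$ is supported on $\|y\|\le2W^2$, where $|\langle v'',y\rangle|\le C$. Its other second derivatives are bounded by (a). Thus $F$ is $C_\delta$-smooth.

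*Smoothness of $h_i$.* The first term of $h_i$ has gradient $O(\tau_2)$ and Hessian $O(1)$. On the support of $\omega_1$, we have $|H_i|\le C\tau_1^2$ and $\|\nabla H_i\|\le C\tau_1$. There the Hessian of $H_i$ is $O(1)$, apart from a diagonal $y$-block whose $k$-th entry is bounded by $C(|G_k^{i,3}|+|G_k^{i,4}|)/\theta$. By (T2), these entries are bounded in mean square over $i$, and for every $i$ when $\theta\ge\log n$. Integrating along segments gives both smoothness claims.

*Variance and gap.* The variance is at most $\max_i\|\nabla h_i\|^2\le C\tau_2^2=CN\theta^{60}$. Finally, $s/2-\Theta_0(s)\ge-1/2$, and $0\le\Theta_t\le1$ for $t\ge1$. Therefore

$$f\ge-CK+\frac{\|y\|^2}{2W}-C\|y\|\ge-C(K+W).$$

Since $f(0)\le1$ and $K\ge W$, the gap is $O(K)$. ∎

### B.3 Every test must be passed

**Lemma 4.** On $\mathcal T$, if $\|\nabla f(x)\|\le\delta/4$, then $\|z_K-u_K\|<1/8$.

*Proof.* We have $\|\nabla F(x)\|\le\delta/3$. The $y$-gradient of $F$ is $\bar y+O(1)$, so $\|y\|\le CW$ and $\alpha=1$ near $x$. Lemma 3(b) then gives $\|\bar y-v(s)\|\le\delta/3+C/\theta$. Consequently, $\beta_tR_t=1$ whenever $|s-t|\le1$. Also,

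$$\partial_sF=M\Big(\frac12-\sum_t\vartheta_t(s)\Gamma_t\Big)+O(1),\tag{3}$$

with a constant independent of $M$. Fix $M$ so large that the sum in (3) can be neither $0$ nor $1$.

If $s\le0$, the sum is $1$, which is impossible.

Now suppose $s\in[t-1,t]$ with $t\in[K]$. For $j\in\{t-1,t\}$ with $j\ge1$, differentiate $F$ in the direction of $z_j-u_j$, and write $r=\|z_j-u_j\|$.

- Every term containing $\Gamma_j$, $\Psi_j$ or $\Phi_j$ contributes a nonnegative amount.
- The term $\frac12(\|z_j\|-1)_+^2$ contributes at least $(r-2)_+^2/r$.
- If the other index $j'\in\{t-1,t\}$ has $\Gamma_{j'}>0$, then $\Psi_{j'}=1$, so link $t$ contributes at least $2re^{-r^2}$.

The function $2re^{-r^2}+(r-2)_+^2/r$ is bounded away from zero for $r\ge1/16$. For small $\delta$, it follows that $\Gamma_{j'}>0$ forces $\Gamma_j=1$. Thus $\Gamma_{t-1}$ and $\Gamma_t$ are both $0$ or both $1$. Since $\vartheta_{t-1}+\vartheta_t=1$ on this interval, (3) again gives a contradiction.

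Hence $s>K$. The sum in (3) is then $\vartheta_K\Gamma_K$, so $\Gamma_K>0$. ∎

**Lemma 5.** Consider an algorithm making at most $Q$ queries. With probability $1-o(1)$, either every test is passed by some query, or the output has $\|z_K-u_K\|>1/4$.

*Proof.* Fix $t$. Delete from $F$ all links $j\ge t$ and all terms $\Theta_j\Gamma_j$ with $j\ge t$. The run on this modified instance is independent of $u_t,\dots,u_K$. With probability $1-o(1)$, all its queries and its output satisfy $\|z_j-u_j\|>1/4$ for every $j\ge t$.

At such a point, if test $t$ is not passed, every deleted term vanishes. Each is a $C^1$ function of constant sign, so its gradient vanishes too. The real and modified runs therefore agree until test $t$ is passed. A union bound over $t$ finishes the proof. ∎

## C Most Tests Cannot Be Passed

Call $t\in[K]$ *crowded* if, for some $r\ge1$, more than $Nr$ queries have $|s-t|\le r$.

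**Lemma 6.** For every $t$ and every algorithm making at most $Q$ queries,

$$\mathbb P\big(t\text{ is not crowded, and some query has }\|\bar y-v(t)\|\le2\delta\big)\le1/8 .$$

Fix $t$, and stop the algorithm just before any query that would make $t$ crowded. Index the queries by $l$ and put $d_l=|s_l-t|$. The stopped run satisfies

$$\#\{l:d_l\le r\}\le Nr\qquad\text{for all }r\ge1.\tag{4}$$

### C.1 Replies are linear measurements

Given the keys, the query and its index $i$, we describe the reply in two steps.

First reveal $\langle v(s),y\rangle$, $\langle G^{i,0}(s),y\rangle$ and $H_i$, their three $s$-derivatives, $\langle G^{i,2}(s),y\rangle$, and the scores $S_j$ with $|s-j|<2$. These are at most 11 scalars, each affine in the coefficients.

Then reveal, for each $k\in[m]$,

$$o_k=\omega_2\tau_2G_k^{i,0}(s)+\omega_1\Big(\tau_1G_k^{i,1}(s)+\sum_{a=2}^4P^aG_k^{i,a}(s)\Big)-\alpha v_k(s)+\sum_{|s-j|<2}\gamma_j\big(v_k(j)-\zeta_{j,k}(\bar y_k)\big),\tag{5}$$

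where

$$P=(P^1,\dots,P^4)=\Big(s,\ W^2\alpha,\ \frac W\theta\cos2\pi\bar y_k,\ \frac W\theta\sin2\pi\bar y_k\Big),$$

$$\gamma_j=\frac{2\alpha\beta_j}{\delta^2W}\,\omega'(S_j/\delta^2)\,(\Psi_{j-1}\Phi_j+\Psi_j\Phi_{j-1}).$$

The $\gamma_j$ are known after the first step. For $J_0$ large they satisfy $\sum_j|\gamma_j|\le\theta/W$, whatever the coefficients are.

The gradient $\nabla_yf_i$ equals $o$ plus a known multiple of $y$. The rest of the reply is determined by the scalars. Each $o_k$ is linear in the coefficients of coordinate $k$ alone.

Call the following coefficients *frozen*: those of masks $\zeta_{j,k}$ with $|j-t|>\ell$, and those of $G^{i,3},G^{i,4}$ at knots with $|r-t/\tau_1|\ge7$. All others are *free*.

For the linear forms (5) realized in the run, let $\mathcal E_k$ be the least sum of squares of an assignment to the coefficients of coordinate $k$ such that

$$\text{frozen coefficients are }0,\qquad\text{every measured }o_k\text{ is }0,\qquad v_k(t)=1.\tag{6}$$

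If the free coefficients are independent standard Gaussians, orthogonal projection shows that $1/\mathcal E_k$ is the variance of $v_k(t)$ conditional on these fixed forms.

### C.2 A cheap invisible perturbation

**Lemma 7.** There is an absolute constant $C_1$, independent of $\delta$, such that with probability at least $29/32$, at least half of the coordinates have $\mathcal E_k\le32C_1$.

*Proof.* Call a query *central* if $d_l\le\ell$. Call two distinct queries *partners* if they have the same index. If a weight $w_{ll'}\ge0$ is determined before the later of the two indices is drawn, then

$$\mathbb E\sum_{l,l'\text{ partners}}w_{ll'}=\frac1n\,\mathbb E\sum_{l\ne l'}w_{ll'}.\tag{7}$$

Let $\mathcal B$ be the event that a central query has two partners $l'$ with $d_{l'}\le9\tau_1$. List the queries with $d_l\le9\tau_1$ in order, padding the list with independent draws to length $\lfloor9N\tau_1\rfloor$. Their indices are i.i.d. uniform. At most $N\ell$ of them are central, and centrality is decided before the index is drawn.

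Count triples of equal indices according to whether the first, second or third member is central. Each count has expectation at most $N\ell(9N\tau_1)^2/n^2$. For the third count, first sum over the central member and then apply (7). Thus

$$\mathbb P(\mathcal B)\le CN^3\ell\tau_1^2/n^2\le CJ^{7/4}\theta^{76}n^{-1/4}\le1/32 .$$

Outside $\mathcal B$, fix $k$. We construct an assignment satisfying (6). Its *cost* is its sum of squares.

**Step 1: the signal.** Let $\varphi_j$ be the spline given by (S) with $h=2^jW$, $c=0$, $a=1$ and $a'=0$. Set

$$v_k=\varphi:=\frac1J\sum_{j=1}^J\varphi_j .$$

This costs at most $4$. We have $\varphi(t)=1$, $0\le\varphi\le1$, and $\varphi(s)=0$ for $|s-t|\ge4\theta W$. This logarithmic profile is the classical test function for lower bounds on effective resistance; see Lyons & Peres (2016).

Let $D=W+|s-t|\le D'=W+|s'-t|$. Only scales $2^jW\ge D/5$ contribute to $\varphi(s)-\varphi(s')$. Each $\varphi_j$ has difference quotient at most $\min\{C/(2^jW),\,1/|s-s'|\}$. Considering $D'\le2D$ and $D'>2D$ separately gives

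$$\Big|\frac{\varphi(s)-\varphi(s')}{s-s'}\Big|\le\frac{C(1+\log(D'/D))}{JD'}.$$

Group the queries into shells $2^aW\le W+d_l<2^{a+1}W$ and use (4). With the convention $0/0=0$,

$$\frac1n\sum_{l\ne l'}\Big(\frac{\varphi(s_l)-\varphi(s_{l'})}{s_l-s_{l'}}\Big)^2\le\frac{CN^2}{nJ^2}\sum_{a=0}^{J+2}\sum_{a'\ge a}2^{a-a'}(1+a'-a)^2\le\frac{CN^2}{nJ}\le C.\tag{8}$$

**Step 2: the masks.** Map query $l$ to the point $(s_l,\Lambda\bar y_{l,k})$ of the cylinder $\mathbb R\times(\mathbb R/\Lambda\mathbb Z)$. Let $\rho_{ll'}$ denote distance on this cylinder. Divide the cylinder into unit cells. Only $O(\ell\Lambda)$ cells can contain central queries. For such a cell $\mathfrak c$, put

$$X_{\mathfrak c}=\sum_{l\in\mathfrak c\text{ central}}\ \sum_{l'\text{ partner of }l}\min\{1,\rho_{ll'}^{-2}\}.$$

If $X_{\mathfrak c}\ge1$, *cancel* the cell. That is, for each test $j$ with $\beta_j\not\equiv0$ on the cell, set to $\varphi(j)/A$ every coefficient of $\zeta_{j,k}$ whose B-spline meets the cell. This costs at most $C/A^2$ per cell. Leave all other mask coefficients zero.

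Now $0\le\zeta_{j,k}\le\varphi(j)$ everywhere, with equality on the right in cancelled cells for the relevant $j$. Let $\psi_l$ be the resulting value of the last sum in (5). Then $|\psi_l|\le\theta/W$. Moreover, $\psi_l=0$ for noncentral queries and in cancelled cells.

We claim that

$$\frac1{A^2}\,\mathbb E\sum_{\mathfrak c}\min\{1,X_{\mathfrak c}\}\le C.\tag{9}$$

At most $N\ell/\sqrt n$ cells contain more than $\sqrt n$ central queries. For the other cells, it suffices to sum over *early* queries, meaning those among the first $\lfloor\sqrt n\rfloor$ central queries of their cell.

There are $O(r^2)$ cells within distance $r\ge1$ of any point. So for each $l'$,

$$\sum_{l\text{ early}}\min\{1,\rho_{ll'}^{-2}\}\le C\sqrt n\log(\ell\Lambda)\le C\sqrt n\,J .$$

If $d_{l'}\ge\sqrt{\ell\Lambda}$, this sum is also at most $C\sqrt n\,\ell\Lambda/d_{l'}^2$. Summing over $l'$ with (4) gives $C\sqrt n\,JN\sqrt{\ell\Lambda}$. By (7), the left side of (9) is at most

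$$\frac{CJN\sqrt{\ell\Lambda}}{A^2\sqrt n}\le CJ^{3/2}\theta^{-1/2}\le C .$$

**Step 3: the noise.** It remains to make the noise part of (5) equal

$$e_l:=\alpha_l\varphi(s_l)-\psi_l$$

at every query. We have $|e_l|\le2$. Also $e_l=0$ unless $l$ is central and $\alpha_l\ne0$, so the factors $\omega_1,\omega_2$ can be ignored.

Treat each index $i$ separately. If it has no central query, leave its noise zero. Otherwise choose a central query $l$ with that index. There are three cases.

*(i) The query has no partner with $d_{l'}\le5\tau_2$.* Use (S) with $c=1$ to set $G_k^{i,0}=e_l/\tau_2$ near $t$. This costs at most $C/\tau_2^2$.

*(ii) It has such a partner, but none with $d_{l'}\le5\tau_1$.* In the same way, set $G_k^{i,1}=e_l/\tau_1$ near $t$. This costs at most $C/\tau_1^2$.

*(iii) It has a partner $l'$ with $d_{l'}\le5\tau_1$.* Outside $\mathcal B$, it has no other partner within $9\tau_1$ of $t$. Put

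$$\xi=\frac{(e_{l'}-e_l)(P_{l'}-P_l)}{|P_{l'}-P_l|^2}\in\mathbb R^4 .$$

If $P_l=P_{l'}$, their common cell is cancelled and $e_l=e_{l'}$; in that case put $\xi=0$. Use (S) with $c=5$ to arrange, for $|s-t|\le5\tau_1$,

$$G_k^{i,a}(s)=\xi^a\quad(a=2,3,4),\qquad\tau_1G_k^{i,1}(s)=e_l+\xi^1(s-s_l)-\sum_{a=2}^4\xi^aP_l^a .$$

The factor multiplying $\omega_1$ in (5) is then $e_l+\xi\cdot(P-P_l)$ in this range. It takes the required values at $l$ and $l'$, and vanishes at all other queries with index $i$. Since $|P_l^a|\le\tau_1$ for $a\ge2$, the cost is at most $C(\tau_1^{-2}+|\xi|^2)$.

The assignment now satisfies (6).

**Step 4: the total cost.** By (4), case (i) costs at most $CN\ell/\tau_2^2\le C$ in total. By (4) and (7), the terms $\tau_1^{-2}$ from cases (ii) and (iii) have expected total at most

$$\frac{CN^2\ell\tau_2}{n\tau_1^2}\le\frac{CJ\ell}{W^2}\le C.$$

To bound $|\xi|^2$, use

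$$|e_l-e_{l'}|\le|\varphi(s_l)-\varphi(s_{l'})|+|\alpha_l-\alpha_{l'}|\min\{\varphi(s_l),\varphi(s_{l'})\}+|\psi_l|+|\psi_{l'}|$$

and, since $W/(\theta\Lambda)=\theta^{-5}$,

$$|P_l-P_{l'}|\ge\max\{|s_l-s_{l'}|,\ W^2|\alpha_l-\alpha_{l'}|,\ \theta^{-5}\rho_{ll'}\}.$$

These give

$$|\xi|^2\le C\Big[\Big(\frac{\varphi(s_l)-\varphi(s_{l'})}{s_l-s_{l'}}\Big)^2+\frac{\mathbf 1_{\{l,l'\text{ central}\}}}{W^4}+\frac{\theta^{10}(\psi_l^2+\psi_{l'}^2)}{\rho_{ll'}^2}\Big].$$

Sum over partners and take expectations.

- The first term contributes $O(1)$, by (7) and (8).
- The second contributes at most $C(N\ell)^2/(nW^4)\le C$.
- For the third, $\theta^{10}\psi_l^2\le\theta^{-18}=A^{-2}$. It is nonzero only in uncancelled cells, where $X_{\mathfrak c}<1$ and every relevant $\rho_{ll'}$ exceeds $1$. Together with the cost of Step 2, it is bounded by $CA^{-2}\sum_{\mathfrak c}\min\{1,X_{\mathfrak c}\}$, which has expectation $O(1)$ by (9).

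Thus $\mathbb E[\mathcal E_k\mathbf 1_{\mathcal B^c}]\le C_1$ for every $k$. By Markov's inequality, $\frac1m\sum_k\mathcal E_k\le16C_1$ with probability at least $1-\frac1{32}-\frac1{16}$. The lemma follows. ∎

### C.3 Proofs of Lemma 6 and Proposition 1

*Proof of Lemma 6.* Let $\mathbb Q$ be the law obtained from $\mathbb P$ by dropping (T1) and (T2) for the free coefficients.

In one coordinate, there are $O(\ell\Lambda)$ free mask coefficients. Each violates (T1) with probability at most $2e^{-\theta^2/2}$. There are at most 28 free groups in (T2). Each violates it with probability at most $\max\{2e^{\theta-\theta^2/2},\theta^{-2}\}$. For $J_0$ large, these probabilities sum to at most $1/4$. Hence

$$d\mathbb P/d\mathbb Q\le(4/3)^m\le e^{m/2}.\tag{10}$$

Work under $\mathbb Q$. Condition on the keys, the frozen coefficients, the index sequence and the algorithm's randomness. Each measurement in Section C.1 is now an affine form in a standard Gaussian vector, chosen as a function of the earlier measurements. By induction, the posterior is the Gaussian obtained by treating the realized forms as fixed.

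Call a history *good* if at least half of the coordinates have $\mathcal E_k\le32C_1$. Put $\kappa=1/(32C_1)$. Given only the forms (5), the covariance matrix of $v(t)$ is diagonal with entries $1/\mathcal E_k$. The scalar measurements subtract a matrix of rank at most $11Q$. So after a good history, the posterior covariance has at least $m/2-11Q\ge m/3$ eigenvalues that are at least $\kappa$.

For the next query, Markov's inequality applied to $\exp(-\sum_k(\bar y_k-v_k(t))^2/(4\delta^2))$ gives

$$\mathbb Q\big(\|\bar y-v(t)\|\le2\delta\ \big|\ \text{history}\big)\le e^m\Big(1+\frac\kappa{2\delta^2}\Big)^{-m/6}\le e^{-m},$$

provided $2\delta^2\le\kappa e^{-12}$. This choice is possible because $C_1$ does not depend on $\delta$.

Each $\mathcal E_k$ is nondecreasing along the run. Hence, if the final history is good, so is every earlier one. By (10) and Lemma 7, the probability in Lemma 6 is at most $\frac3{32}+Qe^{-m/2}\le\frac18$. ∎

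*Proof of Proposition 1.* For each crowded $t$, choose an interval $[t-r,t+r]$ that witnesses crowding. By the Vitali covering lemma, some disjoint subfamily has threefold dilations covering all these intervals. Its radii sum to at most $Q/N$. So at most $7Q/N\le K/2$ tests are crowded.

Suppose $\mathcal T$ holds and $\|\nabla f(\hat x)\|\le\delta/4$. By Lemmas 4 and 5, every test was passed, except on an event of probability $o(1)$. By Lemma 3(b), the event of Lemma 6 then occurs for at least $K/2$ values of $t$.

The expected number of such values is at most $K/8$, so this has probability at most $1/4+o(1)$. The law $\mathbb P$ conditioned on $\mathcal T$ is the required distribution. ∎

## D Proofs of Theorems 2 and 4

It suffices to give a distribution on which every $Q$-query algorithm has $\|\nabla f(\hat x)\|\ge8\epsilon$ with probability at least $1/3$. Indeed, an algorithm with expected cost at most $Q/6$ then has $\mathbb E\|\nabla f(\hat x)\|\ge8\epsilon(\frac13-\frac16)>\epsilon$. We may treat the two terms of each bound separately. For Theorem 2, put $b=n$, so that $\nu=\Theta(\sqrt{n\log n})$.

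**Scaling.** Put $\gamma=32\epsilon/\delta$ and replace $f_i(x)$ by

$$\frac{C_*\gamma^2}{L}\,f_i\Big(\frac{Lx}{C_*\gamma}\Big).$$

Gradients are multiplied by $\gamma$, and the smoothness constant becomes $L$. The gap is at most $\Delta_0$ for

$$K=\lfloor L\Delta_0/(C_*\gamma)^2\rfloor=\Theta(L\Delta_0/\epsilon^2).$$

**The noiseless bound $\Omega(K)$.** Delete $y$ and the $h_i$, and set every $R_t$ to $1$. The smoothness and gap bounds, and Lemmas 4 and 5, remain valid for all $K\ge1$. A query passes at most four tests, so $K/4$ queries are necessary. This recovers the bound of Carmon et al. (2020), and covers all cases in which $b=O(1)$.

**The term $\Omega(b)$.** Let $b\ge64$ and $k=\lceil64n/b\rceil$, and let $\chi$ be a uniform sign. In dimension one, take

$$f_i(x)=\frac L2x^2-8\epsilon\chi\,\frac nk\,\mathbf 1_{\{i\le k\}}\,x.$$

The variance is at most $b\epsilon^2$, and the gap is $32\epsilon^2/L\le\Delta_0$. With at most $b/260$ queries, no index $i\le k$ appears with probability at least $3/4$. In that case the output is independent of $\chi$. Since $f'(x)=Lx-8\epsilon\chi$, we get $|f'(\hat x)|\ge8\epsilon$ with probability at least $3/8$.

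**The term $\Omega(n\log n)$ in Theorem 2.** Take

$$f_i(x)=\frac L2x^2-\big(8\epsilon\chi+\lambda(g_i-\bar g)\big)x,$$

where the $g_i$ are independent standard Gaussians with average $\bar g$. The function $f$ is the same as above.

For large $n$, the coupon collector bound shows that $\frac12n\log n$ queries miss some index with probability at least $3/4$. Every proper subvector of $(g_i-\bar g)_i$ is a nondegenerate Gaussian. So on this event, the total variation distance between the observations for $\chi=1$ and $\chi=-1$ tends to zero as $\lambda\to\infty$. The failure probability is then at least $1/3$.

**The term $\Omega(\nu K)$.** Choose

$$J=\max\Big\{J_0,\Big\lfloor\frac1{320}\log_2\frac{b^2}n\Big\rfloor\Big\},\qquad N=\min\Big\{\sqrt{nJ},\ \frac{b\epsilon^2}{C_*\gamma^2\theta^{60}}\Big\}.$$

If $J=J_0$, then $b=O(\sqrt n)$, so $N=\Omega(b)=\Omega(\nu)$. If $J>J_0$, then $b\ge\sqrt n\,\theta^{160}$, so $N=\Omega(\sqrt{nJ})=\Omega(\nu)$.

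If $N<1$ or $n$ is below an absolute constant, then $\nu=O(1)$ and the noiseless bound suffices. If $K<\theta^{15}$, then $NK=O(b)$ and the bound $\Omega(b)$ suffices.

In all other cases, $n\ge\theta^{320}$ and Proposition 1 applies. After scaling, the variance is at most $b\epsilon^2$. Every algorithm with at most $NK/14$ queries then has $\|\nabla f(\hat x)\|>8\epsilon$ with probability at least $1/2$. This proves Theorem 4.

For Theorem 2, we have $\theta\ge\frac12n^{1/320}\ge\log n$ once $n$ is large, so every component is $L$-smooth. ∎
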